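# Exponentially many equilibria without payoff interaction in the mean field game of the replicator dynamic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka designed a mean field game (MFG) whose formal large discount limit is a generalized replicator dynamic. The limit is well-posed. We show that the game can have exponentially many solutions even when neither the utility nor the terminal gain depends on the population. For each $n$, we construct a step utility with $2n+2$ levels that admits at least $2^n$ solutions from the uniform initial density. This holds for every transition rate with a positive slope at the origin and every sufficiently small discount rate, with a suitable horizon and a small nonzero terminal gain. For the classical replicator rate, any discount rate is allowed after the data are rescaled. Exponentially many of the terminal distributions can be made a fixed distance apart, which is the largest possible order. The solutions persist under small Lipschitz interactions, including strictly monotone ones. For superlinear power rates, we obtain two solutions with four levels.

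## 1. Introduction

### 1.1 Background

Evolutionary game models describe players who react to current payoffs, whereas players in an MFG anticipate future ones [1]. The two descriptions can be linked by sending the discount rate to infinity [2]. Yoshioka [3] developed this link for the generalized replicator dynamic (GRD). He used inverse control to find a revision cost under which popular actions are cheaper to imitate. Optimal strategy revision has also been studied as a finite-state MFG [4].

The GRD has a unique solution for every bounded utility that is Lipschitz in the population [3, Proposition 1]. The corresponding question for the MFG was left open in [3], where the non-separable Hamiltonian was identified as an obstacle. Some computations there failed at small discount rates, and ill-posedness caused by the utility was offered as one possible explanation. It is therefore natural to ask which class of utilities makes the game well-posed.

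For separable Hamiltonians, monotonicity of the payoffs gives uniqueness [1,5]. A large discount rate can replace monotonicity [6]. The standard examples of non-uniqueness use payoffs that reward following the crowd [7–9]. Graber and Mészáros [10] gave examples with monotone, population-dependent costs and a Dirac initial distribution. The idea that an externality in meeting rates can produce several equilibria goes back to Diamond's search model [11].

These results do not settle the question for the game in [3]. When its payoffs are independent of the population, there is even evidence for uniqueness. It holds with two actions, and the replicator imitation term is monotone when the value function is frozen (**Section 2.4**).

### 1.2 Aim and contribution

We show that the well-posedness of the GRD cannot be extended to the MFG by any assumption that admits all population-independent payoffs. For transition rates with a positive slope at the origin, small discount rates, and suitable horizons and terminal gains, the number of solutions can be exponential in the number of payoff levels. Strict monotonicity does not prevent this. To our knowledge, no example with even two solutions was known for this game without payoff interaction.

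The construction has four steps.

Step 1: Expand the value of the option to imitate to third order in the payoff differences (**Section 3.2**).

Step 2: Tune the terminal gain so that this value defines a static game with $2^n$ nondegenerate equilibria (**Section 3.3**).

Step 3: Add a poor status quo action that amplifies small differences in value (**Section 3.4**).

Step 4: Transfer the equilibria to the MFG by degree theory (**Appendix A.2**).

**Section 2** states the results, **Section 3** presents the construction, and **Section 4** concludes. The **Appendices** contain the proofs.

## 2. Mean field game

### 2.1 Notations

The action space is $\Omega=[0,1]$. We write $\|\cdot\|$ for the $L^1$ norm of a density or the $\ell^1$ norm of a vector, so that two probability distributions are at distance at most $2$. Coordinate vectors are denoted by $e_k$, and $r_+=\max\{r,0\}$.

A *transition rate* is a locally Lipschitz function $C$ that vanishes on $(-\infty,0]$ and is strictly increasing on $[0,\infty)$. Set

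$$G(r)=\int_0^rC(w)\,\mathrm dw,\qquad \tilde C(r)=C(r)-C(-r).$$

The rate has *order* $q\ge1$ if $C(r)/r^q\to c\in(0,\infty)$ as $r\downarrow0$. The classical replicator rate $r_+$ has order one, as do the logarithmic and both exponential types in [3]. The power type $r_+^q$ has order $q$.

### 2.2 Optimality equations

With utility $U$, terminal gain $\Psi$, discount rate $\delta>0$ and horizon $T$, the system of [3] is

$$\partial_tp_t(x)=p_t(x)\int_\Omega\tilde C\big(\Phi(t,x)-\Phi(t,y)\big)p_t(y)\,\mathrm dy,\tag{1}$$

$$-\partial_t\Phi(t,x)=\delta\big(U(x,p_t)-\Phi(t,x)\big)+\int_\Omega G\big(\Phi(t,y)-\Phi(t,x)\big)p_t(y)\,\mathrm dy.\tag{2}$$

We always impose $p_0\equiv1$ and $\Phi(T,\cdot)=\Psi$. Solutions are $C^1$ in time with values in the bounded measurable functions. The maximum principle gives

$$|\Phi|\le K:=\max\{\sup|U|,\sup|\Psi|\}.$$

Replacing $\Phi$ by $U$ in (1) gives the GRD.

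The data have *$N$ levels* if $U$ and $\Psi$ do not depend on $p$ and are constant on each of $N$ intervals $I_a$ that partition $\Omega$. In any solution, the functions $\Phi(\cdot,x)$ with $x\in I_a$ then solve the same scalar terminal value problem. Thus $\Phi$ and $p$ are constant on each $I_a$, and (1)–(2) reduces to a finite system for the values $\Phi_a$ and the masses $\mu_a=\int_{I_a}p$.

### 2.3 Number of solutions

Let $\bar\pi$ be a probability vector on $\{0,\dots,2n\}$ with positive entries. For each of the $2^n$ sets $J\subset\{1,3,\dots,2n-1\}$, define

$$\pi^J=\bar\pi+\frac12\sum_{k\in J}\bar\pi_k\,(e_{k-1}-2e_k+e_{k+1}).$$

Each level in $J$ is abandoned, and its mass is shared equally between its two neighbors.

***Proposition 1 (Multiplicity without payoff interaction)***

*Let $0<\eta<\frac12\min_k\bar\pi_k$, and assume one of the following:*

*(a) $q=1$ and $\bar\pi_0>1/2$;*

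*(b) $q\ge1$, $n=1$ and $\bar\pi_0>\bar\pi_2$.*

*There are a partition of $\Omega$ into intervals $I_*,I_0,\dots,I_{2n}$ and a utility $U=U(x)$, constant on each interval and with $|U|\le1$, that have the following property.*

*For every rate $C$ of order $q$ and every sufficiently small $\delta>0$, there are a horizon $T$ and a terminal gain $\Psi$, constant on each interval, such that (1)–(2) has for every $J$ a solution with*

$$\mu_*(T)+\sum_{k=0}^{2n}|\mu_k(T)-\pi^J_k|<\eta.\tag{3}$$

*These $2^n$ solutions are distinct, and $\sup|\Psi|=O(\delta^{1/(q+1)})$ as $\delta\to0$.*

*For $C(r)=r_+^q$, such solutions exist at any given $\delta>0$ if $U$ is multiplied by a sufficiently large constant and $T,\Psi$ are chosen accordingly.*

The solutions can describe very different outcomes.

***Corollary 1 (Separation and optimal order)***

*The data in Proposition 1 can be chosen to give either of the following:*

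*(i) for any $q\ge1$, four levels and two terminal densities whose distance is as close to $2$ as desired;*

*(ii) for $q=1$, $2n+2$ levels and at least $e^{n/8}$ terminal densities at pairwise distance at least $1/10$.*

*Conversely, data with $N$ levels never admit more than $21^N$ terminal densities at pairwise distance at least $1/10$.*

***Proposition 2 (Persistence under interaction)***

*Fix data constructed in Proposition 1, including $C$ and $\delta$. Let $V(x,p)$ be bounded and Lipschitz with respect to $|x-x'|+\|p-p'\|$. If $|\gamma|$ is sufficiently small, the MFG with utility $U+\gamma V$ still has a solution satisfying (3) for every $J$.*

For example, take $V(x,p)=\int|x-y|p(y)\,\mathrm dy$ and $\gamma>0$. Then

$$\int_\Omega\big(V(x,p)-V(x,p')\big)(p-p')(x)\,\mathrm dx=-2\int_0^1\Big(\int_0^x(p-p')\Big)^2\mathrm dx.$$

Thus $U+\gamma V$ has a strictly concave potential, and it is strictly Lasry–Lions monotone for maximizing players.

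### 2.4 Remarks

The next statement shows that some restrictions in Proposition 1 are necessary. Its proof is standard, and the second case is analogous to [6].

***Proposition 3 (Two cases of uniqueness)***

*Let $U$ be independent of $p$. There is at most one solution if the data have two levels, or if*

$$\frac{4C(2K)}{\delta}+\frac{8L_CG(2K)}{\delta^2}<1,\tag{4}$$

*where $L_C$ is the Lipschitz constant of $C$ on $[0,2K]$. For $C(r)=r_+$, the condition $\delta\ge10K$ suffices.*

For the replicator rate, the imitation term does not directly reward conformity. If $\zeta$ is a signed measure of total mass zero, symmetrization gives

$$\iint G\big(\Phi(y)-\Phi(x)\big)\,\zeta(\mathrm dx)\zeta(\mathrm dy)=-\frac12\Big(\int\Phi\,\mathrm d\zeta\Big)^2\le0.\tag{5}$$

This is the sign that favors uniqueness. Our construction uses the directions in which (5) vanishes to leading order.

## 3. Construction

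### 3.1 Backward formulation

In this section and in Appendix A.1, we take $C(r)=r_+^q$. We study the undiscounted system in backward time $\tau$:

$$\phi_a'=v_a+\sum_b\mu_bG(\phi_b-\phi_a),\qquad \mu_a'=-\mu_a\sum_b\mu_b\tilde C(\phi_a-\phi_b),\qquad\phi(0)=\psi.\tag{6}$$

Here $\mu(0)$ is the terminal distribution of the game. Solutions exist for all $\tau\ge0$, because $\phi_a'\ge v_a$ and $\max_a\phi_a$ grows at rate at most $\max_av_a$. We seek many values of $\mu(0)$ that lead to the same $\mu(S)$ at some time $S$.

Let $O\subset\mathbb R^d$ be bounded and open. A continuous map $F:\overline O\to\mathbb R^d$ is called *essential on $O$* if it has no zero on $\partial O$ and its Brouwer degree at $0$ is nonzero. We use the following standard facts [12].

**(D1)** An essential map has a zero. It remains essential under uniformly small perturbations and under multiplication of its components by positive constants.

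**(D2)** A $C^1$ map is essential on every sufficiently small ball centered at a zero with invertible derivative.

**(D3)** Let $F(z,s)$ be continuous on $\overline O\times[1,3]$, with $F(\cdot,2)$ essential on $O$. If $g$ is continuous and strictly increasing with $g(2)=0$, then $(F(z,s),g(s))$ is essential on $O\times(1,3)$.

Fact (D3) follows by deforming $F(z,s)$ to $F(z,2)$ and multiplying degrees.

### 3.2 Value of imitation

First consider only the actions $0,\dots,2n$, with

$$v_k=-\varepsilon k,\qquad\psi_k=\varepsilon k+\varepsilon^2\chi_k,\tag{7}$$

where $\chi$ will be chosen later. The running and terminal payoffs rank these actions in opposite orders. Let $(\hat\phi,\hat\mu)$ solve (6) with $\hat\mu(0)=\pi$, and set

$$R_k(\pi)=\int_0^2\sum_j\hat\mu_jG(\hat\phi_j-\hat\phi_k)\,\mathrm d\tau.$$

This is the accumulated value of the option to imitate. It satisfies $\hat\phi(2)=\psi+2v+R(\pi)$. Write

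$$m=\sum_jj\pi_j,\qquad A_k=\sum_j|j-k|\pi_j,\qquad \Delta f_k=f_{k-1}-2f_k+f_{k+1}\quad(1\le k\le2n-1).$$

***Proposition 4 (Expansion of the option value)***

*Fix $\chi$. The following hold uniformly over probability vectors $\pi$ as $\varepsilon\to0$. If $q=1$, then*

$$R_1-R_0=\frac{\varepsilon^2}3\Big(\frac12-m\Big)+O(\varepsilon^3),\qquad\Delta R_k=\frac{\varepsilon^2}3+\frac{\varepsilon^3}{40}E_k(\pi)+O(\varepsilon^4),\tag{8}$$

*where*

$$\begin{aligned}E_k&=A_{k+1}(A_k+A_{k+1}-b_k)-A_{k-1}(A_{k-1}+A_k-b_{k-1})-4(k-m),\\ b_k&=20(\chi_{k+1}-\chi_k)+\tfrac{10}3\big(k+\tfrac12-m\big).\end{aligned}\tag{9}$$

*If $q>1$, then*

$$R_k=\frac{\varepsilon^{q+1}}{(q+1)(q+2)}\sum_j|j-k|^{q+1}\pi_j+o(\varepsilon^{q+1}).\tag{10}$$

### 3.3 Static game

Define

$$\Lambda f=(f_1-f_0,\Delta f_1,\dots,\Delta f_{2n-1}).$$

This linear map is onto $\mathbb R^{2n}$, and its kernel consists of the constant vectors. For $z\in\mathbb R^{2n+1}$ with $z_+\ne0$, put $\pi(z)=z_+/\|z_+\|$ and $u(z)=z-z_+$. Given $\kappa>0$, let

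$$F(z)=\Big(\|z_+\|-1,\ \Lambda\big[\kappa u(z)-R(\pi(z))+R(\bar\pi)\big]\Big).\tag{11}$$

At a zero of $F$, the vector $\pi(z)$ is a Nash equilibrium of the static game with payoff $R(\pi)-R(\bar\pi)$. This encoding is a version of Robinson's normal map [13].

***Proposition 5 (Equilibria of the static game)***

*Under (a) or (b), there are $\chi$, positive $\varepsilon,\kappa$, and open balls $O_J$ such that $F$ is essential on every $O_J$. On $\overline{O_J}$, we have $z_+\neq0$ and $\|\pi(z)-\pi^J\|<\eta/2$.*

### 3.4 Status quo action

Keep the data (7) fixed, and add an action $*$ with $\psi_*=-M$ and $v_*=-G(M)$. For a positive probability vector $\pi$ and $s\in[1,3]$, start (6) from

$$\mu_*(0)=\frac1{1+e^{sM^q}},\qquad\mu_k(0)=\big(1-\mu_*(0)\big)\pi_k.\tag{12}$$

Define

$$\ell=\log\frac{1-\mu_*}{\mu_*},\qquad\phi^{[s]}(\tau)=\hat\phi(\min\{\tau,s\})+(\tau-s)_+v.$$

The vector $\phi^{[s]}$ and the map $\Lambda$ involve only the coordinates $0,\dots,2n$. Let $\omega_s\equiv1$ if $q=1$, and $\omega_s(\tau)=q(\tau-s)_+^{q-1}$ if $q>1$.

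***Proposition 6 (Amplification)***

*Fix $S\ge4$. As $M\to\infty$, uniformly in $\pi$ and $s$,*

$$G(M)^{-q}\,\ell(S)\to-G(S-s),\tag{13}$$

$$G(M)^{1-q}\,\Lambda\big[\log\mu(S)-\log\pi\big]\to-\int_0^S\omega_s\,\Lambda\phi^{[s]}\,\mathrm d\tau.\tag{14}$$

### 3.5 Discussion

In forward time, nearly all players use the status quo for a long period. Meanwhile, the relative shares of the rare alternatives respond to their anticipated values. The alternatives then take over, and their ranking reverses before the terminal time.

For $q=1$, the second-order term in (8) fixes the mean action. The third-order term makes mean-preserving spreads above the median self-reinforcing. If players expect an intermediate action to be abandoned, its value falls relative to its neighbors. The long initial period turns this small loss into a large change in shares, which confirms the expectation. The correction $\chi$ lets this happen independently at $n$ places.

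## 4. Conclusion

The revision cost that produces the replicator dynamic in the myopic limit can by itself create exponentially many equilibria at a finite discount rate. For well-separated outcomes, the exponential order is optimal. A uniqueness theorem for this MFG therefore needs more than monotone payoffs.

The examples use very short intervals and a nonzero terminal gain, and we have not quantified how small $\delta$ must be. They do not identify the cause of the particular numerical failures in [3]. For population-independent payoffs, we leave open the case $\Psi=0$ and the case of three levels.

## Appendices

### A.1 Proofs for Section 3

***Proof of Proposition 4***

Put $r=1-\tau\in[-1,1]$. The bounds following (6) give $\hat\phi=O(\varepsilon)$. Hence $\hat\phi_k=\varepsilon kr+O(\varepsilon^2)$ and $\hat\mu=\pi+O(\varepsilon)$. Integrating $G(\varepsilon r(j-k))$ over $r$ proves (10).

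Let $q=1$, and set

$$h_k^+=\frac12\sum_j\pi_j(j-k)_+^2,\qquad h_k^-=\frac12\sum_j\pi_j(k-j)_+^2,\qquad Q=h^++h^-.$$

Then $Q_{k+1}-Q_k=y_k$, where $y_k=k+\frac12-m$, and so $\Delta Q=1$. One more substitution in (6) gives

$$\hat\mu_j=\pi_j\Big(1-\frac\varepsilon2(j-m)(1-r^2)\Big)+O(\varepsilon^2),$$

$$\hat\phi_k=\varepsilon kr+\varepsilon^2\varphi_k(r)+O(\varepsilon^3),\qquad\varphi(r)=\chi+\frac13h^+-\frac{r^3}3h^{\operatorname{sgn}r}.$$

Because $G'$ is Lipschitz,

$$G(\hat\phi_j-\hat\phi_k)=\varepsilon^2G\big(r(j-k)\big)+\varepsilon^3\big(r(j-k)\big)_+(\varphi_j-\varphi_k)+O(\varepsilon^4).$$

Therefore $R=\frac13\varepsilon^2Q+\varepsilon^3R^{(3)}+O(\varepsilon^4)$.

The correction to $\hat\mu$ contributes $-\frac1{30}\sum_j\pi_j(j-m)(j-k)^2$ to $R^{(3)}_k$. This is affine in $k$, since $\sum_j\pi_j(j-m)=0$. With $f=\frac12\chi+\frac1{10}h^+$, we also have

$$\int_0^1r\varphi\,\mathrm dr=f,\qquad\int_{-1}^0|r|\varphi\,\mathrm dr=f+\frac Q{15}.$$

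Thus, up to an affine function of $k$,

$$R_k^{(3)}=\sum_j\pi_j|j-k|(f_j-f_k)+\frac1{15}\sum_j\pi_j(k-j)_+(Q_j-Q_k).\tag{15}$$

Since $\Delta A_k=2\pi_k$, the second difference of the first term in (15) is

$$-A_{k+1}(f_{k+1}-f_k)+A_{k-1}(f_k-f_{k-1}).$$

The identity $\sum_j\pi_j(j-k)_+=\frac12(A_k-k+m)$ gives

$$f_{k+1}-f_k=\frac12(\chi_{k+1}-\chi_k)-\frac1{40}(A_k+A_{k+1})+\frac{y_k}{20}.$$

In the same way, $\sum_j\pi_j(k-j)_+=\frac12(A_k+k-m)$ shows that the second difference of the second term in (15) is

$$-\frac1{30}(A_{k+1}y_k-A_{k-1}y_{k-1})-\frac{k-m}{10}.$$

Adding these expressions gives $\Delta R^{(3)}=E/40$. □

***Proof of Proposition 5***

*Case $q=1$.* Take $\kappa=\varepsilon^3/40$. Multiply the second component of $F$ by $3/\varepsilon^2$ and the later components by $1/\kappa$. By (8), the result converges locally uniformly as $\varepsilon\to0$ to

$$F_0(z)=\big(\|z_+\|-1,\ m(\pi)-m(\bar\pi),\ \Delta u-E(\pi)+E(\bar\pi)\big),$$

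where $\pi=\pi(z)$ and $u=u(z)$. By (D1) and (D2), it suffices to find a nondegenerate zero $z^J$ of $F_0$ with $\pi(z^J)=\pi^J$ for every $J$.

We first construct the zeros. Write $\bar A=A(\bar\pi)$. All the vectors $\pi^J$ have mean $m(\bar\pi)$, and

$$A(\pi^J)=\bar A+\sum_{k\in J}\bar\pi_ke_k.$$

For odd $k$, put $g_k=\frac12(\bar A_{k+1}-\bar A_{k-1})$. Since

$$A_{k+1}-A_k=2(\pi_0+\dots+\pi_k)-1,\tag{16}$$

we have $g_k>0$ under (a). Under (b), $g_1=\bar\pi_0-\bar\pi_2>0$. Choose the increments of $\chi$ so that, at $m=m(\bar\pi)$,

$$b_{k-1}=b_k=3\bar A_k+2\bar\pi_k\qquad(k\text{ odd}).$$

Each increment is prescribed exactly once.

For an odd $k$, raise $A_k$ from $\bar A_k$ to $\bar A_k+\bar\pi_k=\frac12(\bar A_{k-1}+\bar A_{k+1})$. By (9), this changes $(E_{k-1},E_k,E_{k+1})$ by $\bar\pi_kg_k(-1,2,-1)$, where components outside $\{1,\dots,2n-1\}$ are omitted. No other component changes. The changes for different odd $k$ add, because no monomial in (9) contains two different odd-indexed entries of $A$. Hence

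$$E(\pi^J)-E(\bar\pi)=\Delta u^J,\qquad u^J=-\sum_{k\in J}\bar\pi_kg_ke_k.$$

Thus $z^J=\pi^J+u^J$ is a zero of $F_0$. None of its coordinates vanishes, so $F_0$ is smooth near it.

We now prove nondegeneracy. Write a kernel vector of $DF_0(z^J)$ as $\dot\pi+\dot u$, where $\dot u$ is supported on $J$ and $\dot\pi$ on its complement. The first two equations give $\sum_j\dot\pi_j=\sum_jj\dot\pi_j=0$. The variation $w_k=\sum_j|j-k|\dot\pi_j$ of $A$ therefore satisfies

$$w_0=w_{2n}=0,\qquad\Delta w_k=2\dot\pi_k.$$

The remaining equations read

$$\Delta\dot u_k=(A_{k+1}-A_{k-1})w_k+(A_k+2A_{k+1}-b_k)w_{k+1}-(2A_{k-1}+A_k-b_{k-1})w_{k-1},$$

where $A=A(\pi^J)$. Multiply by $w_k$ and sum over $1\le k\le2n-1$. Since $\dot u_0=\dot u_{2n}=0$, summation by parts turns the left side into $2\sum_k\dot u_k\dot\pi_k=0$. The terms containing $b$ cancel on the right, leaving

$$0=\sum_{k=0}^{2n-1}(A_{k+1}-A_k)\big(w_k^2+w_kw_{k+1}+w_{k+1}^2\big).$$

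Under (a), every coefficient is positive by (16), because $\pi_0^J\ge\bar\pi_0>1/2$. Under (b), the sum equals $2g_1w_1^2$. In both cases $w=0$. The interior entries of $\dot\pi$ then vanish, and the two moment conditions give $\dot\pi=0$. Finally, $\Delta\dot u=0$ with zero end values gives $\dot u=0$.

*Case $q>1$.* Here $n=1$. Take $\chi=0$ and $\kappa=\varepsilon^{q+1}/((q+1)(q+2))$. By (10), after its last two components are divided by $\kappa$, the map $F$ converges locally uniformly to

$$\big(\|z_+\|-1,\ \Lambda[u-H(\pi-\bar\pi)]\big),\qquad H_{kj}=|j-k|^{q+1}.$$

Put $h=2^{q+1}>4$. Modulo constant vectors,

$$H(1,-2,1)=-(h-4)e_1,\qquad H(1,0,-1)=-h(1,0,-1).$$

Hence $\bar\pi$ and $\pi^{\{1\}}-\frac12\bar\pi_1(h-4)e_1$ are zeros, and neither has a vanishing coordinate.

A kernel vector has the form $\dot\pi=x(1,-2,1)+y(1,0,-1)$ and $\dot u=re_1$, with $r=0$ at the first zero and $x=0$ at the second. The vector $(r+(h-4)x)e_1+hy(1,0,-1)$ must be constant, which forces $x=y=r=0$. Again (D1) and (D2) apply. □

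***Proof of Proposition 6***

All estimates below are uniform in $\pi$ and $s$. Let $B=\max_k(|\psi_k|+S|v_k|)$, and take $M$ large. The bounds following (6) give $|\phi_k|\le B$ on $[0,S]$ for $0\le k\le 2n$. Set

$$P=1-\mu_*,\qquad\rho_k=\mu_k/P,\qquad D=-\phi_*.$$

Then

$$D'=G(M)-P\sum_k\rho_kG(D+\phi_k),\qquad D(0)=M.\tag{17}$$

The right side is nonnegative when $D\le M-B$. Thus $D\ge M-B$, and $*$ always has the lowest value. Consequently,

$$\ell'=-\sum_k\rho_k(D+\phi_k)^q\le-(M-2B)^q\le-\tfrac12M^q,\qquad\ell(0)=sM^q.\tag{18}$$

So $\ell$ has a unique zero $\sigma\le s+O(1/M)<S$, and

$$|P(\tau)-\mathbf 1_{\{\tau<\sigma\}}|\le e^{-M^q|\tau-\sigma|/2}.\tag{19}$$

As long as $P\ge P_1$, where $P_1\in(0,1)$ is a constant, (17) gives $D\le B+P_1^{-1/(q+1)}M$. Taking $P_1=1-1/M$ shows that $D\le M+O(1)$ while $\ell\ge\log M$. By (18),

$$\sigma\ge\frac{sM^q-\log M}{(M+O(1))^q}.$$

Therefore $\sigma\to s$.

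Taking $P_1=1/2$ gives $D\le2M$ on $[0,\sigma]$. After $\sigma$, we have $D\le2M+G(M)(\tau-\sigma)$. Hence

$$\int_\sigma^SP\,G(D+B)\,\mathrm d\tau\le\int_0^\infty e^{-M^qr/2}G(3M+M^{q+1}r)\,\mathrm dr=O(M).$$

It follows from (17) that $D=G(M)(\tau-\sigma)_++O(M)$ on $[0,S]$. In particular,

$$D/G(M)\to(\tau-s)_+\quad\text{uniformly}.\tag{20}$$

Integrating (18) now proves (13).

The remaining variables satisfy

$$\phi_k'=v_k+P\sum_j\rho_jG(\phi_j-\phi_k),$$

$$\rho_k'=-\rho_k\sum_j\rho_j\Big[P\tilde C(\phi_k-\phi_j)+(1-P)\big((D+\phi_k)^q-(D+\phi_j)^q\big)\Big].$$

On $[0,\sigma]$, these differ from the equations for $(\hat\phi,\hat\mu)$ by $O(M^{q-1})(1-P)$. By (19), the integral of this error is $O(1/M)$. Gronwall's inequality gives $\phi_k-\hat\phi_k=O(1/M)$ on that interval. After $\sigma$, we have $\phi_k'=v_k+O(P)$. Thus $\phi_k\to\phi_k^{[s]}$ uniformly on $[0,S]$.

If $q=1$, then $(\log(\mu_k/\mu_j))'=-(\phi_k-\phi_j)$ exactly. If $q>1$, the mean value theorem gives

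$$G(M)^{1-q}\Big(\log\frac{\mu_k}{\mu_j}\Big)'=-q(1-P)\Big(\frac{D+O(1)}{G(M)}\Big)^{q-1}(\phi_k-\phi_j)+o(1).$$

Integration, with (19) and (20), proves (14) in both cases. □

### A.2 Proofs for Section 2

***Proof of Proposition 1***

Fix the objects given by Proposition 5. We choose $S$, then $M$, and finally $\delta$.

*Parametrization.* For $\Gamma>0$, use the standard smoothing of the positive part [14]:

$$\varsigma_k=\Gamma^{-1}\log(1+e^{\Gamma z_k}),\qquad\pi^\Gamma(z)=\varsigma/\|\varsigma\|.$$

It satisfies

$$0\le\varsigma_k-(z_k)_+\le\frac1\Gamma,\qquad\frac1{2\Gamma}\le\varsigma_ke^{-\Gamma u_k(z)}\le|z_k|+\frac1\Gamma.$$

Hence, uniformly on each $\overline{O_J}$,

$$\pi^\Gamma(z)\to\pi(z),\qquad\Gamma^{-1}\log\pi^\Gamma(z)\to u(z)\qquad(\Gamma\to\infty).\tag{21}$$

*The undiscounted system.* Let $S=2+L$ with $L\ge2$. By the definition of $\phi^{[2]}$,

$$\int_2^S\omega_2\phi^{[2]}\,\mathrm d\tau=L^qR(\pi)+d_L,\tag{22}$$

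where the vector $d_L$ does not depend on $\pi$. The corresponding integral over $[0,2]$ is bounded independently of $L$ and $\pi$. Set

$$\Gamma=\kappa L^qG(M)^{q-1},\qquad\alpha=-G(M)^{q-1}\Lambda\big[L^qR(\bar\pi)+d_L\big],\qquad\beta=-G(M)^qG(L).$$

Solve (6) from (12) with $\pi=\pi^\Gamma(z)$, and define

$$\mathcal F(z,s)=\big(\|z_+\|-1,\ \Lambda\log\mu(S)-\alpha,\ \ell(S)-\beta\big).\tag{23}$$

Divide the middle block by $L^qG(M)^{q-1}$, and let $M\to\infty$ with $L$ fixed. The parameter $\Gamma$ stays fixed if $q=1$, and (21) applies if $q>1$. In both cases, (14) shows that this block converges uniformly to a continuous map $Y_L(z,s)$. By (21) and (22),

$$Y_L(z,2)\to\Lambda\big[\kappa u(z)-R(\pi(z))+R(\bar\pi)\big]\qquad(L\to\infty)$$

uniformly. For large $L$, the map $(\|z_+\|-1,Y_L(z,2))$ is therefore essential on every $O_J$.

By (13), the last component of (23), divided by $G(M)^q$, converges uniformly to $G(S-2)-G(S-s)$. This function is strictly increasing in $s$ and vanishes at $s=2$. By (D3) and (D1), we can fix $L$ and then $M$ so large that $\mathcal F$ is essential on every set

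$$\mathcal O_J=O_J\times(1,3).$$

By (21), the same choice can ensure that the masses (12) satisfy (3) throughout $\overline{\mathcal O_J}$.

There is exactly one positive probability vector $\nu$ on $\{*,0,\dots,2n\}$ with

$$\Lambda\log\nu=\alpha,\qquad\log\frac{1-\nu_*}{\nu_*}=\beta.$$

It does not depend on $J$, and every zero of $\mathcal F$ gives $\mu(S)=\nu$. Choose the intervals $I_a$ with lengths $\nu_a$.

*The discounted system.* Keep all these constants fixed, and let $C$ now be any rate of order $q$, with leading coefficient $c$. For $\theta>0$, put

$$\lambda=(\theta\delta/c)^{1/(q+1)},\qquad U|_{I_a}=\theta v_a,\qquad\Psi|_{I_a}=\lambda\psi_a,\qquad T=\frac S{c\lambda^q}.$$

Use the variables $\phi=\Phi/\lambda$ and $\tau=c\lambda^q(T-t)$. System (1)–(2) becomes (6) with two changes. The rate is $C_\lambda(r)=C(\lambda r)/(c\lambda^q)$, with its own primitive, and the first equation has the additional term $-(\lambda/\theta)\phi_a$.

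Take $\theta=1/\max_a|v_a|$. As $\delta\to0$, we have $\lambda/\theta\to0$, and $C_\lambda(r)\to r_+^q$ locally uniformly. By continuous dependence for ordinary differential equations, the map (23) formed from the new system converges uniformly on each $\overline{\mathcal O_J}$ to the previous one. It is therefore essential for small $\delta$.

Its zeros give solutions with $p_0\equiv1$ that satisfy (3). They are distinct because $\|\pi^J-\pi^{J'}\|>2\eta$ for $J\ne J'$. The bound on $\Psi$ follows from the formula for $\lambda$.

If $C(r)=r_+^q$, then $C_\lambda=C$. For any fixed $\delta$, we have $\lambda/\theta=(\delta\theta^{-q})^{1/(q+1)}\to0$ as $\theta\to\infty$, so the same argument proves the last assertion. □

***Proof of Corollary 1***

For (i), take $\bar\pi=(2r,1-3r,r)$. Then $\|\pi^{\{1\}}-\pi^\emptyset\|=2(1-3r)$. Choose $r$ and $\eta$ small.

For (ii), take $\bar\pi_0=0.52$ and $\bar\pi_k=4/(9n)$ for odd $k$. Share the remaining mass equally among the other indices. By Hoeffding's inequality, at most $2^ne^{-n/8}$ sets differ from a given $J$ in fewer than $n/4$ elements. Gilbert's greedy selection therefore gives at least $e^{n/8}$ sets that differ pairwise in at least $n/4$ elements. The corresponding vectors $\pi^J$ are at least $1/9$ apart, and any admissible $\eta<1/180$ suffices.

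For the converse, the open $\ell^1$ balls of radius $1/20$ around the terminal mass vectors are disjoint. They lie in the ball of radius $21/20$ in $\mathbb R^N$. Comparing volumes gives the bound. □

***Proof of Proposition 2***

Let $\mathcal F$ be the essential map obtained above for the discounted system. Write $y=(z,s)$, and let $\Pi_a(y)$ be the terminal masses (12). Let $X$ be the space of functions that are uniformly continuous on each $I_a$, with the supremum norm. Let $X_0$ be the subspace of functions with mean zero on each $I_a$.

For $y\in\overline{\mathcal O_J}$ and $\xi\in X_0$ with $\|\xi\|_\infty\le1$, solve (1)–(2) backward with utility $U+\gamma V$, starting from

$$\Phi(T,\cdot)=\Psi,\qquad p_T=\Pi_a(y)\frac{e^\xi}{\int_{I_a}e^\xi}\quad\text{on }I_a.$$

With $V$ evaluated at the normalized density, this is a locally Lipschitz equation for $(\log p,\Phi)$ in $X\times X$. Total mass is conserved, and the maximum principle bounds $\Phi$. The solution therefore exists on $[0,T]$ and depends continuously on $(y,\xi)$.

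If $x,x'$ lie in the same interval, subtracting their equations (2) and applying Gronwall's inequality gives

$$|\Phi(t,x)-\Phi(t,x')|\le K_1|\gamma|\,|x-x'|,$$

where $K_1$ is independent of $y$, $\xi$ and $|\gamma|\le1$. This estimate has two consequences.

First, the interval masses and the interval averages of $\Phi$ solve the unperturbed finite system up to an error $O(|\gamma|)$. The masses are bounded away from zero. Hence the map $\mathcal F_\gamma(y,\xi)$ formed from them as in (23) converges uniformly to $\mathcal F(y)$ as $\gamma\to0$.

Second, by (1), subtracting the interval means from $\log p_0$ leaves $\xi-\mathcal K_\gamma(y,\xi)$. Here $\mathcal K_\gamma(y,\xi)\in X_0$ has Lipschitz constant $O(|\gamma|)$ on each interval. The map $\mathcal K_\gamma$ is compact by the Arzelà–Ascoli theorem, and it tends uniformly to zero.

Thus $(\mathcal F_\gamma,\xi-\mathcal K_\gamma)$ is a compact perturbation of the identity on $\mathcal O_J\times\{\|\xi\|_\infty<1\}$. It converges uniformly to $(\mathcal F(y),\xi)$. This limit is bounded away from zero on the boundary, and its Leray–Schauder degree equals the nonzero Brouwer degree of $\mathcal F$. By homotopy invariance [12], the perturbed map has a zero for small $|\gamma|$.

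At that zero, $p_0$ is constant on each $I_a$ and has mass $\nu_a=|I_a|$ there. Hence $p_0\equiv1$, and the terminal masses satisfy (3). □

***Proof of Proposition 3***

For two levels, set $r=\log(\mu_1/\mu_0)$ and $d=\Phi_0-\Phi_1$. In backward time,

$$r'=\tilde C(d),\qquad d'=\delta(U_0-U_1-d)+\mu_1G(-d)-(1-\mu_1)G(d).$$

The first right side is nondecreasing in $d$, and the second is nondecreasing in $r$. By Kamke's comparison theorem, such a system preserves the componentwise order. All solutions have the same starting value of $d$. A larger starting value of $r$ thus gives a value of $d$ that is never smaller, so the gap in $r$ cannot decrease. At most one terminal distribution matches the initial one.

For the second case, take two solutions $(p,\Phi)$ and $(\tilde p,\tilde\Phi)$, and let $e(t)=\|p_t-\tilde p_t\|$. The maximum principle for the difference of their equations (2) gives

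$$\|\Phi(t)-\tilde\Phi(t)\|_\infty\le G(2K)\int_t^Te^{-\delta(s-t)}e(s)\,\mathrm ds.$$

Equation (1) gives

$$e(t)\le\int_0^t\Big(2C(2K)e(s)+2L_C\|\Phi(s)-\tilde\Phi(s)\|_\infty\Big)\mathrm ds.$$

Hence $\sup_te^{-\delta t/2}e(t)$ is at most the left side of (4) times itself, and so it vanishes. □
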